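# ON THE CONVERGENCE OF NEWTON'S METHOD FOR SET VALUED MAPS WITHOUT AUBIN CONTINUITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that Newton's method for a generalized equation in Banach spaces converges locally, uniformly in the parameter, under a graded Aubin property of the inverse linearization. This property is strictly weaker than Aubin continuity. The set valued part has a closed graph, and the derivative of the single valued part is continuous at the reference solution. The property is also necessary if iterates are selected from the data already evaluated, and if a linear rate and a linear bound on the solution hold uniformly for all nearby operators with the same linearization. In finite dimensions, for maps with generically boundedly many preimages, we prove a converse with no restriction on the selection.

*2020 Mathematics Subject Classification:* 65J15, 49J53, 47H04, 90C33.

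*Key words and phrases:* Newton's method, generalized equations, uniform convergence, Aubin continuity, center-Hölder continuity.

## 1. Introduction

Throughout, $X$ and $Y$ are nonzero real Banach spaces, $f\colon X\to Y$ is Fréchet differentiable on an open set $D$, and $F\colon X\to 2^Y$ has a closed graph. We consider the generalized equation

$$y\in f(x)+F(x) \tag{1.1}$$

for small values of the parameter $y$, near a solution $x^*\in D$ for $y=0$. Equations, systems of inequalities and variational inequalities all take this form. A *Newton sequence* is a sequence satisfying

$$y\in f(x_n)+\nabla f(x_n)(x_{n+1}-x_n)+F(x_{n+1})\quad(n\ge0). \tag{1.2}$$

Suppose that $(f+F)^{-1}$ is Aubin continuous at $(0,x^*)$. Under the condition

$$\|\nabla f(u)-\nabla f(v)\|\le L\|u-v\|^{\lambda}\quad(u,v\in D), \tag{1.3}$$

Dontchev [7] ($\lambda=1$) and Pietrus [16] ($0<\lambda\le1$) obtained Newton sequences of order $1+\lambda$, with constants independent of $y$. Argyros [2, Theorem 3.1] obtained uniform linear convergence under

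$$\|\nabla f(u)-\nabla f(x^*)\|\le L_0\|u-x^*\|^{\lambda_0}\quad(u\in D),\qquad 0<\lambda_0\le 1. \tag{1.4}$$

The later parametric theory [1, 9] also assumes Aubin continuity or strong regularity. Other regularity conditions appear in [3, 5, 12], but the local convergence results there concern one fixed equation. Semiregularity enters the analysis in [6], whose convergence theorem still assumes regularity around the solution. Roubal [19] treats a different Newton method for box constraints without Aubin continuity, with a radius that depends on the separation of the solutions.

Dontchev [7] also proved that Aubin continuity is necessary for his form of uniform convergence. That form requires the limit to lie within a multiple of $\|y-y_0\|$ of $x_0$ whenever $x_0$ solves (1.1) for $y_0$. The conclusion of [2] contains no such requirement.

Here we replace Aubin continuity by a *graded Aubin property* of the inverse linearization.

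- Theorem 3.1 derives the convergence rates of [2, 7, 16] from this weaker property. The iterates can be selected using only the linearized problem and the values of $f$ and $\nabla f$ already evaluated.
- Theorem 3.2 is a converse in arbitrary Banach spaces. It applies when one such selection works, with common constants, for all operators near the given linearization.
- Theorem 3.3 is a converse for unrestricted selections. It assumes finite dimensions and a bound on the number of preimages of a dense set of points.

Both converses concern classes of operators with a common linearization, rather than a single $f$, and both assume a bound $\|x-x^*\|\le K\|y\|$. Section 4 verifies the property for a class of variational inequalities on semialgebraic convex sets. This class includes problems whose solutions cannot be chosen continuously in $y$.

## 2. Preliminaries

We write $U(x,r)$ for the closed ball and $\operatorname{Lip}h$ for the Lipschitz constant of $h\colon X\to Y$. Set

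$$\ell_\xi(u)=f(\xi)+\nabla f(\xi)(u-\xi),\qquad \ell=\ell_{x^*},\qquad G=\ell+F .$$

The map $G^{-1}$ is *Aubin continuous* at $(0,x^*)$ if there is $c\ge1$ with the following property. For $(p,q)\in\operatorname{Graph}G$ near $(x^*,0)$ and $q'$ near $0$, some $p'\in G^{-1}(q')$ satisfies $\|p'-p\|\le c\|q'-q\|$. If $\nabla f$ is continuous at $x^*$, this is equivalent to Aubin continuity of $(f+F)^{-1}$ at $(0,x^*)$ [8].

**Definition 2.1.** The map $G^{-1}$ has the *graded Aubin property* at $(0,x^*)$, with constants $c\ge1$ and $a>0$, if there are subsets $\Gamma_0,\Gamma_1,\dots$ of $\operatorname{Graph}G$, each containing $(x^*,0)$, such that, with $\delta_j=2^{-j}a$,

$$(p,q)\in\Gamma_j,\ \ q'\in U(q,\delta_j)\ \Longrightarrow\ (p',q')\in\Gamma_{j+1}\ \text{ for some } p'\in U(p,c\delta_j). \tag{2.1}$$

Aubin continuity implies this property: for small $a$, take

$$\Gamma_j=\operatorname{Graph}G\cap\big[U(x^*,2c(a-\delta_j))\times U(0,2(a-\delta_j))\big].$$

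In general, each $\Gamma_j$ may omit points of the graph arbitrarily close to $(x^*,0)$.

The use of sets indexed by a scale comes from Pták's nondiscrete induction [17]. Answering successive approximations of $q$ by successive preimages is related to the Henkin continuity of Pauly and Ziegler [15].

Our first lemma adapts the Lyusternik–Graves iteration.

**Lemma 2.2.** *Let $G^{-1}$ have the graded Aubin property with constants $c,a$, and put $M=16c$. There are sets $T(t)\subset\operatorname{Graph}G$, $0\le t\le a/2$, which contain $(x^*,0)$, decrease as $t$ increases, and have the following property. If*

$$(p,q)\in T(t),\qquad \operatorname{Lip}h\le1/M,\qquad \|h(p)-q\|\le t,$$

*then $(u,h(u))\in T(t/2)$ for some $u\in U(p,Mt)$.*

*Proof.* Let $T(t)$ consist of the $(p,q)\in\operatorname{Graph}G$ such that, for each $i$ with $\delta_i<4t$, some $(p_i,q_i)\in\Gamma_i$ satisfies

$$\|p-p_i\|\le2c\delta_i,\qquad\|q-q_i\|\le\delta_i/4. \tag{2.2}$$

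Only the last assertion needs proof. If $t=0$, take $u=p$. Otherwise choose $j$ with $2t\le\delta_j<4t$, and take $(p_j,q_j)$ from (2.2). Then

$$\|h(p_j)-q_j\|\le\delta_j/8+t+\delta_j/4\le\delta_j .$$

For $i\ge j$, put $q_{i+1}=h(p_i)$ and use (2.1) to choose $p_{i+1}\in U(p_i,c\delta_i)$ with $(p_{i+1},q_{i+1})\in\Gamma_{i+1}$. The construction continues because $\|h(p_{i+1})-q_{i+1}\|\le\delta_i/16\le\delta_{i+1}$.

The points $p_i$ converge to some $u$, and $(u,h(u))$ lies in the closed graph of $G$. For $i\ge j$,

$$\|u-p_i\|\le2c\delta_i,\qquad \|h(u)-q_{i+1}\|\le\delta_i/8=\delta_{i+1}/4 .$$

Hence $(u,h(u))\in T(t/2)$ and $\|u-p\|\le4c\delta_j\le Mt$. □

The next lemma derives the graded Aubin property from a solvability estimate at the center alone, provided the number of branches is bounded. Its proof combines essential components, in the spirit of Kinoshita [11], with a Lipschitz version of the zero-epi maps of Furi, Martelli and Vignoli [10].

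**Lemma 2.3.** *Let $(x^*,0)\in Z\subset\operatorname{Graph}G$. Suppose that there are $\kappa\ge1$, $\eta>0$ and an integer $N\ge1$ such that:*

(A) *if $\operatorname{Lip}h\le1/\kappa$ and $\|h(x^*)\|\le\eta$, then $(u,h(u))\in Z$ for some $u\in U(x^*,\kappa\|h(x^*)\|)$;*

(B) *if $\delta>0$ and $U(q,\delta)\subset U(0,\eta)$, then $N$ balls of radius $\kappa\delta$ cover the set $\{p:(p,v)\in Z\text{ for some }v\in U(q,\delta)\}$.*

*Then $G^{-1}$ has the graded Aubin property at $(0,x^*)$.*

*Proof.* Put $\theta=1/(8N\kappa)$, $a=\eta/(16N)$, $c=16N/\theta$, and

$$\psi_q(u)=\inf_{(p,v)\in Z}\max\{\theta\|u-p\|,\|q-v\|\}.$$

This function is $\theta$-Lipschitz in $u$ and $1$-Lipschitz in $q$. If $\|q\|\le2a$ and $0<\delta\le a$, then by (B) the open set $\{\psi_q<4\delta\}$ is covered by $N$ balls of radius $4\kappa\delta+4\delta/\theta\le8\delta/\theta$. Each of its connected components therefore has diameter at most $c\delta$.

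Call an open set $V$ *$q$-essential* if every $\theta$-Lipschitz map $h$ equal to $q$ outside $V$ has a point $u\in V$ with $(u,h(u))\in Z$. Let $\Gamma_j$ consist of the $(p,q)\in Z$ such that $\|q\|\le2(a-\delta_j)$ and the component of $\{\psi_q<4\delta_j\}$ containing $p$ is $q$-essential.

For $(p,q)=(x^*,0)$, this component contains the open ball of radius $32N\kappa\delta_j$ about $x^*$. A $\theta$-Lipschitz map vanishing outside the component satisfies $\|h(x^*)\|\le\theta c\delta_j=16N\delta_j\le\eta$. The point given by (A) thus lies in the component, and so $(x^*,0)\in\Gamma_j$.

We shall use the following gluing fact. Suppose that a $\theta$-Lipschitz map is replaced, on each of a family of disjoint open sets, by a $\theta$-Lipschitz map with the same boundary values. Then the result is $\theta$-Lipschitz. This follows by cutting a segment at boundary points of the sets that contain its ends.

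Let $(p,q)\in\Gamma_j$ have component $V$, put $\delta=\delta_j$, and let $\|q'-q\|\le\delta$. Define

$$h_0=q+\min\{1,\,4-\psi_q/\delta\}\,(q'-q)\ \text{ on }V,\qquad h_0=q\ \text{ outside }V.$$

Since $\psi_q=4\delta$ on $\partial V$, this map is $\theta$-Lipschitz. Also $\|h_0-q'\|\le\delta$ everywhere. Let $V_i$ be the components of $\{\psi_{q'}<2\delta\}$ that meet $V$. On their closures $\psi_q\le3\delta$, so these closures lie in $V$, and $h_0=q'$ on them.

Suppose that no $V_i$ is $q'$-essential. On each $V_i$, replace $h_0$ by a map witnessing this failure. The resulting map $h$ is $\theta$-Lipschitz and equals $q$ outside $V$. Hence $(u,h(u))\in Z$ for some $u\in V$, and $u$ belongs to no $V_i$. But then $\psi_{q'}(u)\le\|h_0(u)-q'\|\le\delta$, which places $u$ in some $V_i$.

This contradiction shows that some $V_i$ is $q'$-essential. The constant map $q'$ gives $p'\in V_i$ with $(p',q')\in Z$. Then $(p',q')\in\Gamma_{j+1}$ and $\|p'-p\|\le\operatorname{diam}V\le c\delta_j$. □

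Finally, fix $F$, $\ell$ and $x^*$. A *selection rule* is a map which assigns a point $x_{n+1}$ to each finite list

$$y,\qquad\big(x_k,f(x_k),\nabla f(x_k)\big)_{0\le k\le n}.$$

It has no other access to $f$. No computability requirement is imposed.

## 3. Convergence analysis of method (1.2)

Our main result is the following.

**Theorem 3.1.** *Let $G^{-1}$ have the graded Aubin property at $(0,x^*)$ with constants $c,a$. Put $M=16c$ and $\varepsilon=1/(24M)$. Suppose that $0<\rho\le a$, $U(x^*,\rho)\subset D$, and*

$$\|\nabla f(u)-\nabla f(x^*)\|\le\varepsilon\quad\text{for all }u\in U(x^*,\rho). \tag{3.1}$$

*Set $\sigma=\rho/4$ and $b=\rho/(4M)$.*

(a) *There is a selection rule, depending on $f$ only through $\ell$, with the following property. For every $y\in U(0,b)$ and $x_0\in U(x^*,\sigma)$, it generates a Newton sequence converging to a solution $x$ of (1.1), and $\|x-x^*\|\le2(M\|y\|+\|x_0-x^*\|)$.*

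(b) *For every $y\in U(0,b)$, there is one solution $x\in U(x^*,M\|y\|)$ of (1.1) such that every $x_0\in U(x^*,\sigma)$ starts a Newton sequence converging to $x$.*

*In both cases the sequence stays in $U(x^*,\rho)$, and*

$$\|x_{n+1}-x\|\le6M\|f(x)-\ell_{x_n}(x)\|\le\tfrac12\|x_n-x\|\quad(n\ge0). \tag{3.2}$$

*Proof.* For $\xi\in U(x^*,\rho)$, the map $f-\ell_\xi$ vanishes at $\xi$ and is $2\varepsilon$-Lipschitz on $U(x^*,\rho)$, by the mean value inequality. This gives the second inequality in (3.2).

Given $x_n\in U(x^*,\rho)$, define the affine map

$$h_n=y+\ell-\ell_{x_n}.$$

Then $\operatorname{Lip}h_n\le\varepsilon$, and (1.2) means that $h_n(x_{n+1})\in G(x_{n+1})$.

(a) Write $d_n=\|x_{n+1}-x_n\|$ and

$$t_0=\|y\|+\frac{\|x_0-x^*\|}{M},\qquad t_n=\|h_n(x_n)-h_{n-1}(x_n)\|=\|f(x_n)-\ell_{x_{n-1}}(x_n)\|\quad(n\ge1).$$

We have $\|h_0(x^*)\|\le t_0\le\rho/(2M)$. Lemma 2.2 at $(x^*,0)$ gives $x_1\in U(x^*,Mt_0)$ with $(x_1,h_0(x_1))\in T(t_0/2)$. Thus $d_0\le2Mt_0$.

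Suppose that $x_0,\dots,x_n\in U(x^*,\rho)$ have been constructed, with

$$(x_n,h_{n-1}(x_n))\in T(t_{n-1}/2),\qquad d_{n-1}\le2Mt_{n-1}.$$

Then $t_n\le2\varepsilon d_{n-1}\le t_{n-1}/2$. Lemma 2.2, with $t=t_n$, gives $x_{n+1}$ such that

$$(x_{n+1},h_n(x_{n+1}))\in T(t_n/2),\qquad d_n\le Mt_n\le d_{n-1}/12 .$$

Moreover $\|x_{n+1}-x^*\|\le Mt_0+d_0/11\le2Mt_0\le\rho$, which completes the induction.

The sequence therefore converges to some $x\in U(x^*,2Mt_0)$. Since $h_{n-1}(x_n)\to y+\ell(x)-f(x)$ and the graph of $G$ is closed, $x$ solves (1.1). Furthermore,

$$\|x_{n+1}-x\|\le\tfrac{12}{11}Mt_{n+1}\le\tfrac{12}{11}M\|f(x)-\ell_{x_n}(x)\|+\tfrac1{11}\|x_{n+1}-x\|,$$

which implies (3.2).

The quantities $h_n$ and $t_n$ are determined by the data evaluated up to $x_n$. Fixing the choices in Lemma 2.2 once and for all therefore defines a selection rule.

(b) Let $P$ be the radial retraction onto $U(x^*,\rho)$, which is $2$-Lipschitz. The map $g=y+(\ell-f)\circ P$ satisfies $\operatorname{Lip}g\le2\varepsilon$ and $g(x^*)=y$. Lemma 2.2 gives $x\in U(x^*,M\|y\|)$ with $(x,g(x))\in T(\|y\|/2)$. As $Px=x$, this point solves (1.1).

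Let $x_n\in U(x,\rho/2)\subset U(x^*,\rho)$, as is the case for $n=0$. Put

$$t=\|h_n(x)-g(x)\|=\|f(x)-\ell_{x_n}(x)\|.$$

If $t\le\|y\|/2$, Lemma 2.2 at $(x,g(x))$ gives a Newton iterate $x_{n+1}\in U(x,Mt)$.

If $t>\|y\|/2$, then

$$\|h_n(x^*)\|\le\|y\|+t+2\varepsilon M\|y\|\le4t .$$

Also $\|h_n(x^*)\|\le b+2\varepsilon\rho\le a/2$. Lemma 2.2 at $(x^*,0)$ then gives a Newton iterate with

$$\|x_{n+1}-x\|\le M\|h_n(x^*)\|+M\|y\|\le6Mt .$$

In either case (3.2) holds, so $x_{n+1}\in U(x,\rho/2)$ and the construction continues. □

Condition (3.1) holds for small $\rho$ whenever $\nabla f$ is continuous at $x^*$. Thus Theorem 3.1 contains [2, Theorem 3.1]. Under (1.4), estimate (3.2) gives

$$\|x_{n+1}-x\|\le12ML_0\big(\|x-x^*\|+\|x_n-x\|\big)^{\lambda_0}\|x_n-x\|.$$

Under (1.3) it gives $\|x_{n+1}-x\|\le6ML\|x_n-x\|^{1+\lambda}$, which is the uniform order of [7, 16].

We next prove the converse of part (a). The proof uses the resisting oracle idea from complexity theory [14].

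**Theorem 3.2.** *Let $\ell$ be continuous and affine, $G=\ell+F$, and $0\in G(x^*)$. Then $G^{-1}$ has the graded Aubin property at $(0,x^*)$ if and only if there are a selection rule and constants $\varepsilon,b,K>0$, $\alpha\in(0,1)$ with the following property.*

*Let $f\colon X\to Y$ be any $C^\infty$ map which equals $\ell$ near $x^*$ and satisfies $\operatorname{Lip}(f-\ell)\le\varepsilon$, and let $y\in U(0,b)$. Starting from $x_0=x^*$, the rule generates a Newton sequence with a limit $x$ such that*

$$\|x-x^*\|\le K\|y\|,\qquad\|x_{n+1}-x\|\le\alpha\|x_n-x\|\quad(n\ge0). \tag{3.3}$$

*Proof.* The "only if" part follows from Theorem 3.1(a). Conversely, suppose that such a rule exists. Call the maps $f$ in the statement *test maps*, and call the sequences generated for them *runs*.

Put $\beta=(1+\alpha)/(1-\alpha)$ and $\gamma=\varepsilon/(2\beta)$. For a run, let $r_n=\|x_n-x\|$ and $d_n=\|x_{n+1}-x_n\|$. By (3.3),

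$$(1-\alpha)r_n\le r_n-r_{n+1}\le d_n\le(1+\alpha)r_n .$$

Consequently,

$$d_n\le\beta(r_n-r_{n+1}),\qquad d_n\le2K\alpha^n\|y\|,\qquad\|x_m-x_n\|\le\beta d_n\quad(m\ge n). \tag{3.4}$$

*Step 1: prescribing the data.* Let $w=(q_0,\dots,q_{n-1})$ be a finite word with letters in $Y$. Starting from $x_0=x^*$, supply the rule with $y=q_0$ and, successively, with the formal data

$$f(x_k)=\ell(x_k)+q_0-q_k,\qquad\nabla f(x_k)=\nabla\ell\qquad(0\le k<n). \tag{3.5}$$

It returns points $x_1,\dots,x_n$. Write $x[w]=x_n$, with $x[\emptyset]=x^*$. Call $w$ *legal* if it is empty, or if

$$\|q_0\|\le b,\qquad\|q_k-q_{k-1}\|\le\gamma\|x_k-x_{k-1}\|\quad(1\le k<n).$$

We claim that the data of every nonempty legal word come from a test map. For a word of length one, take $f=\ell$. Let $(q_0,\dots,q_n)$ be legal, and assume the claim for its first $n$ letters. Then $x_0,\dots,x_n$ begin a run, with some limit $x$. By (3.4),

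$$\|q_k-q_{k-1}\|\le\tfrac\varepsilon2(r_{k-1}-r_k)\quad(1\le k\le n).$$

Hence there is a $C^\infty$ curve $\zeta\colon\mathbb R\to Y$ with $\|\zeta'\|\le\varepsilon$ which equals $q_k$ near $r_k$, for $0\le k\le n$.

Choose $\varphi_k\in X^*$ with $\|\varphi_k\|\le1$ and $\varphi_k(x_k-x)=r_k$. For $s>0$, set

$$\psi(u)=\frac1s\log\sum_{k=0}^n\exp\big(s\,\varphi_k(u-x)\big).$$

This function is $C^\infty$ and $1$-Lipschitz, and $r_k\le\psi(x_k)\le r_k+s^{-1}\log(n+1)$. For large $s$, the map $\ell+q_0-\zeta\circ\psi$ is therefore a test map with the required data. This proves the claim.

Substituting (3.5) into (1.2), we obtain

$$q\in G(x[w,q])\quad\text{whenever the word }(w,q)\text{ is legal}. \tag{3.6}$$

*Step 2: constructing the sets $\Gamma_j$.* Put $R=\max\{1,2K,2/\gamma\}$ and $a=b/2$. Say that $w$ *serves* $(q,\delta)$ if, for every $v\in U(q,2\delta)$, the word $(w,v)$ is legal and

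$$\|x[w,v]-x[w]\|\le2R\delta .$$

Define

$$\Gamma_j=\{(x[w,q],q): w\text{ serves }(q,\delta_j)\}.$$

By (3.6), $\Gamma_j\subset\operatorname{Graph}G$. By (3.4), the empty word serves $(0,\delta_j)$ and $x[\emptyset,0]=x^*$. Thus $(x^*,0)\in\Gamma_j$.

Let $w$ serve $(q,\delta)$, and let $\|q'-q\|\le\delta$. We construct words $w_0=w,w_1,\dots$ such that $(w_i,v)$ is legal for every $v\in U(q',\delta)$. This holds for $w_0$.

If $w_i$ does not serve $(q',\delta/2)$, some $v\in U(q',\delta)$ satisfies $\|x[w_i,v]-x[w_i]\|>R\delta$. Put $w_{i+1}=(w_i,v)$. Every $v'\in U(q',\delta)$ satisfies $\|v'-v\|\le2\delta\le\gamma R\delta$, so $(w_{i+1},v')$ is legal.

This process stops, because $d_n\le2K\alpha^nb$ in every run. It therefore produces a word $w'$ serving $(q',\delta/2)$.

The legal word $(w',q')$ extends $w$, and its first added letter lies in $U(q,2\delta)$. So the step following $x[w]$ has length at most $2R\delta$. By (3.4), $\|x[w',q']-x[w]\|\le2\beta R\delta$. Hence

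$$\|x[w',q']-x[w,q]\|\le2(\beta+1)R\delta ,$$

which is (2.1) with $c=2(\beta+1)R$. □

In the next converse the iterates may be chosen with full knowledge of $f$, and the constants may depend on $f$. Only one Newton step is involved, and it need not reduce the error.

**Theorem 3.3.** *Let $X,Y$ be Euclidean spaces, $\ell$ affine, $G=\ell+F$, and $0\in G(x^*)$. Suppose that, for some $N\ge1$, the set $G^{-1}(v)$ has at most $N$ points for every $v$ in a dense subset of $Y$. Then the following are equivalent.*

(i) *$G^{-1}$ has the graded Aubin property at $(0,x^*)$.*

(ii) *For every $C^1$ map $f$ with linearization $\ell$ at $x^*$, there is $K\ge1$ with the following property. For each $y\in U(0,1/K)$, some solution $x\in U(x^*,K\|y\|)$ of (1.1) is such that every $x_0\in U(x^*,1/K)$ has a Newton successor $x_1$ with $\|x_1-x\|\le K\|x_0-x\|$.*

*Proof.* Theorem 3.1(b) shows that (i) implies (ii). Assume (ii), and take $x^*=0$. We shall verify the hypotheses of Lemma 2.3.

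*Step 1: uniform constants.* Let $E$ be the Banach space of $C^1$ maps $e\colon X\to Y$ with $e(0)=0$, $\nabla e(0)=0$ and finite norm $\sup\|\nabla e\|$. For an integer $K\ge1$, let $E_K$ consist of the $e$ for which $f=\ell-e$ satisfies (ii) with the constant $K$.

These sets increase with $K$ and cover $E$. They are closed, because the points $x$ and $x_1$ in (ii) are bounded and $F$ has a closed graph. By Baire's theorem, some $E_K$ has an interior point.

Maps vanishing near $0$ are dense in $E$, as multiplication by rescaled cutoff functions shows. So we may take an interior point $e_0$ vanishing near $0$. After increasing $K$, the set $E_K$ contains the closed ball of radius $4/K$ about $e_0$.

Let $h$ be $C^1$, with $\nabla h(0)=0$ and $\operatorname{Lip}h\le4/K$. Apply (ii) with $e=e_0+h-h(0)$ and $y=h(0)$. There is $r>0$, independent of $h$, such that if $\|h(0)\|\le2r$, then some $x$ satisfies

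$$h(x)\in G(x),\qquad\|x\|\le K\|h(0)\|,\qquad\operatorname{dist}\big(x,G^{-1}(h(\xi))\big)\le K\|\xi-x\| \tag{3.7}$$

for every $\xi\in U(0,r)$ with $\nabla h(\xi)=0$. Indeed, the Newton inclusion at such a point $\xi$ reads $h(\xi)\in G(x_1)$.

*Step 2: Lipschitz perturbations.* We claim that whenever $\operatorname{Lip}h\le2/K$ and $\|h(0)\|\le r$, some $x$ satisfies (3.7) for all $\xi\in U(0,r)$.

Choose distinct points $\xi_0=0,\xi_1,\dots$ dense in $U(0,r)$. Given $j$, take $\tau>0$ so small that the balls $U(\xi_i,2\tau)$, $i\le j$, are disjoint. Define

$$Q(\xi_i+w)=2\big(1-\tau/\|w\|\big)_+\,w+\xi_i\quad(0<\|w\|\le2\tau),$$

and let $Q$ be the identity elsewhere. Then $Q$ is $2$-Lipschitz, is constant near each of $\xi_0,\dots,\xi_j$, and moves points by at most $\tau$.

Mollifying $h\circ Q$, with $\tau\to0$ as $j\to\infty$, gives smooth maps $h_j$ converging uniformly to $h$. They satisfy $\operatorname{Lip}h_j\le4/K$ and $\nabla h_j(\xi_i)=0$ for $i\le j$. Apply Step 1 to $h_j$, and take a cluster point $x$ of the resulting solutions. The function $(u,v)\mapsto\operatorname{dist}(u,G^{-1}(v))$ is lower semicontinuous. Hence (3.7) holds at every $\xi_i$, and then at every $\xi\in U(0,r)$.

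*Step 3: the set $Z$.* Define

$$Z=\big\{(p,q)\in\operatorname{Graph}G:\ \operatorname{dist}(p,G^{-1}(v))\le6K^2\|v-q\|\ \text{ for all }v\in U(0,r)\big\}.$$

Constant maps in Step 2 give

$$\operatorname{dist}(0,G^{-1}(v))\le K\|v\|\quad(\|v\|\le r), \tag{3.8}$$

so $(0,0)\in Z$. Put $\kappa=12K^2$ and $\eta=r/(2K)$.

Any ball $U(q,\delta)\subset U(0,\eta)$ with $\delta>0$ contains a point with at most $N$ preimages. The balls of radius $\kappa\delta$ about these preimages give (B).

To prove (A), let $\operatorname{Lip}h\le1/K$ and $s=\|h(0)\|\le\eta$. We may assume that $s>0$. Consider the compact set

$$S=\{p\in U(0,2Ks):h(p)\in G(p)\},$$

and suppose that $(p,h(p))\notin Z$ for every $p\in S$. For each such $p$, choose $v_p\in U(0,r)$ with

$$\operatorname{dist}(p,G^{-1}(v_p))>6K^2t_p,\qquad t_p=\|v_p-h(p)\|. \tag{3.9}$$

Necessarily $t_p>0$. Since $\|h(p)\|\le3s$, estimate (3.8) gives $6K^2t_p<2Ks+K(3s+t_p)$. Thus $t_p\le s$.

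By compactness and the finite Vitali covering lemma, there are finitely many $p_i\in S$ such that the open balls with centers $p_i$ and radii $Kt_{p_i}$ are disjoint, and their triples cover $S$. Set

$$\tilde h(u)=h(u)+\sum_i\Big(1-\frac{\|u-p_i\|}{Kt_{p_i}}\Big)_+\big(v_{p_i}-h(p_i)\big).$$

Then $\operatorname{Lip}\tilde h\le2/K$, $\|\tilde h(0)\|\le2s\le r$, and $\tilde h(p_i)=v_{p_i}$.

Let $x$ be given by Step 2 for $\tilde h$. It lies in one of the chosen balls or in $S$. In both cases $\|x-p_i\|\le3Kt_{p_i}$ for some $i$. Taking $\xi=p_i$ in (3.7) gives

$$\operatorname{dist}(p_i,G^{-1}(v_{p_i}))\le(1+K)\|x-p_i\|\le6K^2t_{p_i},$$

contrary to (3.9). This proves (A), and Lemma 2.3 gives (i). □

The bound on preimages in Theorem 3.3 holds whenever $\operatorname{Graph}F$ is semialgebraic of dimension at most $\dim Y$, by cell decomposition [4]. This includes the normal cone map of every closed convex semialgebraic set.

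## 4. Special cases and examples

Let $F=N_C$ be the normal cone map of a closed convex set $C\subset\mathbb R^m$, and let $\Pi$ be the projection onto $C$. Robinson's normal map [18] for the linearized problem is

$$\Phi(z)=\ell(\Pi z)+z-\Pi z .$$

We have $(\Pi z,\Phi(z))\in\operatorname{Graph}G$ for all $z$. For $z^*=x^*-f(x^*)$, we have $\Pi z^*=x^*$ and $\Phi(z^*)=0$.

**Corollary 4.1.** *Let $C$ be semialgebraic. Suppose that $\nabla f(x^*)J+I-J$ is nonsingular for every limit $J$ of Jacobians of $\Pi$ at points tending to $z^*$. Then $z^*$ is an isolated zero of $\Phi$. If its Brouwer index is nonzero, then $G^{-1}$ has the graded Aubin property at $(0,x^*)$. If, in addition, $\nabla f$ is continuous at $x^*$, the conclusions of Theorem 3.1 hold for all small $\rho$.*

*Proof.* Take a small open ball $B$ about $z^*$. On an open dense semialgebraic subset of $B$, the map $\Pi$ is $C^1$ and $(\nabla\Phi)^{-1}$ is bounded. By cell decomposition, this subset is covered, up to a nowhere dense set, by the images of finitely many $C^1$ inverse branches of $\Phi$. These branches have bounded open semialgebraic domains and bounded derivatives.

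By Kurdyka's theorem [13], a bounded semialgebraic set is a finite union of subanalytic strata, in each of which the inner distance is at most a constant times the Euclidean distance. The branches are thus Lipschitz on the open strata. Taking closures of their images, we cover $\overline B$ by finitely many closed sets on each of which

$$\|z-z'\|\le\gamma\|\Phi(z)-\Phi(z')\|, \tag{4.1}$$

with some $\gamma\ge1$. After shrinking $B$, all these sets contain $z^*$. Hence $\|z-z^*\|\le\gamma\|\Phi(z)\|$ on $\overline B$, and the zero is isolated.

Set $Z=\{(\Pi z,\Phi(z)):z\in\overline B\}$ and $\kappa=3\gamma$. Condition (B) follows from (4.1).

For (A), let $\operatorname{Lip}h\le1/\kappa$, and let $s=\|h(x^*)\|$ be small and positive. On the sphere $\|z-z^*\|=\kappa s$,

$$\|h(\Pi z)\|\le2s<3s\le\|\Phi(z)\|.$$

By homotopy invariance of the degree, $\Phi-h\circ\Pi$ has a zero $z$ inside the sphere, and $u=\Pi z$ satisfies (A). For $s=0$, take $u=x^*$. Lemma 2.3 now applies. □

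**Example 4.2.** The graded Aubin property is strictly weaker than Aubin continuity. Let

$$C=\mathbb R^2_+,\qquad x^*=0,\qquad f(0)=0,\qquad\nabla f(0)=A=\begin{pmatrix}1&2\\2&1\end{pmatrix}.$$

The four linear pieces of $\Phi$ have determinants $1,1,1,-3$. The point $(-1,-1)$ is its own unique preimage, and the Jacobian there is $I$. Since $\Phi$ is positively homogeneous, its index is $1$. So Corollary 4.1 applies.

For $\tau>0$ and $s\ge0$, the elements of $G^{-1}(\tau,s)$ are

$$(\tau,0)\ \text{ if }s\le2\tau,\qquad(0,s)\ \text{ if }s\ge\tau/2,\qquad\tfrac13(2s-\tau,\,2\tau-s)\ \text{ if }\tau/2\le s\le2\tau .$$

A continuous selection along this ray must equal $(\tau,0)$ for $s<2\tau$ and $(0,s)$ for $s>2\tau$, which is impossible. The same jump shows that $G^{-1}$ is not Aubin continuous at $(0,0)$. Thus the theorems of [2, 7, 16] do not apply. Nevertheless, Theorem 3.1 gives uniform linear convergence under (1.4), and uniform quadratic convergence if $\nabla f$ is Lipschitz.

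The hypotheses of Corollary 4.1 persist under small changes of $\nabla f(x^*)$. They therefore also hold when $C$ is the product of $\mathbb R^2_+$ with a positive semidefinite cone, $f(0)=0$, and $\nabla f(0)$ is close to $A\oplus I$.

**Example 4.3.** Let $X=Y=\ell^\infty(\mathbb N;\mathbb R^2)$, and let $G$ act in each coordinate as in Example 4.2. The products of the sets $\Gamma_j$ satisfy (2.1) with the same constants. So Theorem 3.1 applies to every $f$ with this linearization that satisfies (1.4), however its nonlinear terms couple the coordinates. Here $G^{-1}$ is not Aubin continuous, and $G^{-1}(y)$ is an uncountable discrete set for arbitrarily small $y$.

**Example 4.4.** An isolated zero of nonzero index does not suffice in Corollary 4.1. Let $C=\mathbb R^2_+$, $x^*=0$, and

$$f(u)=(t+p,\ t-p),\qquad t=u_1+u_2,\quad s=u_1-u_2,\quad p=5t^2s-4s^3 .$$

The origin is the only zero of $\Phi$, and its index is $1$, as in Example 4.2.

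Take $y=(4\tau,4\tau)$ with $\tau>0$ small. Each of the points $(3\tau,\tau)$ and $(\tau,3\tau)$ is a Newton successor of the other. At both points $\nabla f$ has positive diagonal entries and determinant $128\tau^2$. All its principal minors are thus positive, so the linear complementarity problem (1.2) has a unique solution. The only Newton sequence from either point is therefore a two-cycle.
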